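# Seeking a Random-Walk Source on a Grid: High Background Enters the Exponent of the Runtime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence source seeking when the source moves. An emitter performs a simple random walk on a periodic planar grid of $n$ cells. A robot records Poisson counts over a known background, and must stop and name the emitter's current cell.

For a class of sensors that includes the pointwise and inverse-square models, we prove that the optimal expected runtime is $n^{(\gamma_*+o(1))b}$. Here $b$ is the lowest background rate on the grid and $\gamma_*>0$ is explicit. The limit is $n\to\infty$ followed by $b\to\infty$, with all other parameters fixed. The lower bound holds for every adaptive policy, even with unlimited speed. A detector parked in the quietest cell attains it.

For the pointwise sensor we also treat low background. Below a positive background level, an adaptive policy achieves the optimal runtime $\Theta(n)$. In contrast, every predetermined sensing schedule needs time $n^{1+\Omega(1)}$ whenever the background is bounded away from zero.

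## 1 Introduction

In radioactive source seeking, a mobile detector must locate an emitter whose counts are mixed with background radiation. Rolf, Fridovich-Keil, Simchowitz, Recht and Tomlin [1] cast this task as fixed-confidence identification. Their algorithm AdaSearch repeats a raster path and slows down over the cells it has not yet ruled out. Take a pointwise sensor, $n$ cells, background rate $b$ and one source of excess rate $\mu$. Up to logarithmic factors, their runtime bound is then $n(\tau_0+(b+\mu)/\mu^2)$, where $\tau_0$ is the time needed to cross a cell.

Elimination relies on the source staying in place, and [1] leaves dynamic sources open. If the source moves, evidence about a cell expires and cleared cells can be re-entered. This raises two questions. Does a nearly linear runtime survive? How much does adaptivity help?

We answer both questions for a random-walk source at the two ends of the background range. Our contributions are:

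- **The exponent in high background.** For pointwise and inverse-square sensors, the optimal runtime is $n^{(\gamma_*+o(1))b}$ as $n\to\infty$ and then $b\to\infty$. To this order, neither motion nor adaptive sensing helps (Theorem 3).
- **Linear runtime in low background.** For the pointwise sensor, with any positive source strength, jump rate and robot speed, a nested search finishes in expected time $O(n)$ once the background is small enough (Theorem 4).
- **A polynomial adaptivity gap.** For the pointwise sensor and background bounded away from zero, no predetermined schedule comes within a factor $n^{o(1)}$ of linear time (Theorem 5).

Sec. 2 reviews related work. Sec. 3 states the problem and the algorithms, and Sec. 4 defines $\gamma_*$. Sec. 5 gives the runtime theorems, Sec. 6 gives extensions, and Sec. 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Adaptive sensing

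For a stationary signal on a homogeneous background, sequential sampling saves a logarithmic factor [2]. The analysis in [1] adds travel time and heterogeneous background under pointwise sensing.

The closest dynamic model we know is that of Castro and Tánczos [3]. They compare adaptive and non-adaptive detection of a sparse signal whose support is resampled at random. Kaspi, Shayevitz and Javidi [4] locate a target of constant velocity using noisy set queries. Our source moves locally and randomly, so old evidence decays only polynomially, and we ask for the time needed to locate it.

### 2.2 Search for moving targets

Classical moving-target search [5] and the pursuit of an invisible random-walking robber [6] treat a detection as conclusive. So does the homing problem of Martinsson and Uitto [7], which has a phase transition of a different kind. Our sweeps of growing boxes are in the spirit of that work. Carbone et al. [8] evaluate policies for pursuing a moving odor source numerically.

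### 2.3 Hidden paths and random polymers

Detecting or tracking a hidden path when the whole field is observed is studied in [9, 10, 11]. As in that setting, our likelihood ratio is a polymer partition function, but here the robot chooses where the noise enters.

We borrow three ideas. Theorem 5 uses size-biasing as in Birkner [12]. It also uses the observation of Alexander and Zygouras [13] that a planar walk returns too sparsely to exploit disorder. Theorem 3 identifies a power law through a critical moment, as in Kesten's theory [14]. We use none of these results as a black box.

## 3 Planning Strategies

### 3.1 Problem statement

Let $\mathcal S=(\mathbb Z/L\mathbb Z)^2$ and $n=L^2$, and let $|\cdot|$ denote sup-norm distance. The source $X_t$ starts at a uniformly random cell and jumps at rate $\rho>0$ to a uniformly random neighbor. The robot $Z_t$ also moves between neighboring cells, with successive moves at least $\tau_0>0$ apart.

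The robot observes a counting process $Y$ with intensity
$$b(Z_t)+h(X_t-Z_t),$$
where differences are represented in $(-L/2,L/2]^2$. The sensitivity $h:\mathbb Z^2\to[0,\infty)$ satisfies
$$\mu:=h(0)>\sup_{x\ne0}h(x),\qquad h(x)\le H(1+|x|)^{-2}.\tag{1}$$

A policy knows $\rho$, $h$ and the background map $b(\cdot)$. It steers using earlier counts and private randomness, stops at a time $T$, and outputs a cell $\hat X$. It is *$\delta$-correct* if $\Pr(\hat X=X_T)\ge1-\delta$. Let $T_n^*$ be the infimum of $\mathbb ET$ over $\delta$-correct policies.

Throughout, $\rho,\tau_0,h$ and $\delta\in(0,1)$ are fixed. Positive constants $c,C$ may depend on them, but never on $n$.

A robot can simulate a higher background by adding artificial counts. Hence $T_n^*$ is *monotone* in the map $b(\cdot)$.

### 3.2 The ParkedSearch and NestedSearch algorithms

Both algorithms maintain the posterior $\pi_t$ of $X_t$ given the counts they retain. They stop as soon as some cell has posterior at least $1-\delta$, and output that cell.

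**ParkedSearch** travels to a cell of minimal background and stays there. It alternates between discarding all counts for time $n$ and listening for time $t+2$. The value $t=\Theta(\log n)$ is set in Appendix B.

**NestedSearch** treats every count as a lead, and tests the lead by trying to find the source again. Fix a large integer $R_0$ and put $R_k=R_0^{3^k}$. There are three mutually recursive routines.

> **Sweep$(k,\ell)$.** Wait for time $\ell^2$. Then raster the box of radius $\ell$ around the starting cell, row by row, listening for time $\tau_0$ in each cell. Each count heard while listening interrupts the raster and calls Test$(k)$. If the call accepts, succeed at once. If it rejects, return to the interrupted cell and resume. If the raster ends, or rejected calls have used more than $\ell^2$ time, return to the center and fail.
>
> **Find$(k,R)$.** Put $m=\lceil\sqrt{\log R}\rceil$. Run Sweep$(k,Rm^i)$ for $i=1,\dots,m$, and succeed as soon as one succeeds. Otherwise fail.
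>
> **Test$(k)$.** For $j=0,\dots,k-1$, run Find$(j,R_j)$ three times. Reject at the first failure, and accept if there is none. Test$(0)$ accepts immediately.

Let $\ell=\lfloor L/4\rfloor$, and choose $K$ with $R_K\le\ell^{0.9}<R_{K+1}$. One *attempt* of NestedSearch runs Sweep$(K,\ell)$. If this succeeds, the attempt runs Find$(j,R_{j+1})$ for $j=K-2,\dots,0$, and then hovers for two time units. Attempts repeat until the stopping rule fires.

### 3.3 Correctness

**Lemma 1.** *(a) Any policy that uses the above stopping rule and stops almost surely is $\delta$-correct.*

*(b) Suppose the robot's cell has background $b>0$, and the posterior gives mass at least $\eta$ to the cells within distance $R$ of it. Then hovering for two time units triggers the rule with probability at least $c(\eta,R,b)>0$.*

*Proof.* Part (a) follows from $\Pr(\hat X=X_T)=\mathbb E\pi_T(\hat X)$.

For (b), with probability at least $e^{-b-\mu}$ there is no count in the first time unit. The robot's cell then has posterior at least some $\eta'(\eta,R)>0$.

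Suppose next that exactly $m$ counts arrive in the following $s\le1$ time units. This has probability at least $e^{-b-\mu}(bs)^m/m!$. In Bayes' formula:

- source paths that stay in the robot's cell have weight at least $\eta'e^{-\rho-\mu}(b+\mu)^m$;
- paths that stay elsewhere have weight at most $(b+\sup_{x\neq0}h(x))^m$;
- paths that jump have weight at most $\rho s(b+\mu)^m$.

Take $m$ large and then $s$ small. ∎

## 4 Sensing Models and the Runtime Exponent

### 4.1 Sensing models and baseline

Condition (1) covers both models of [1]. The *pointwise* model is $h(x)=\mu\mathbf 1\{x=0\}$. The *physical* model at altitude $a>0$ is $h(x)=\mu/(1+\|x\|_2^2/a^2)$.

Our baseline is the class of *fixed schedules*. In these, the path $Z$ is chosen independently of the counts, although $T$ and $\hat X$ may depend on the counts. The constant-speed raster of [1] is an example. Let $T_n^{\rm fix}$ be the optimal expected runtime in this class. It is also monotone in $b(\cdot)$.

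### 4.2 The constant $\gamma_*$

Let $\mathcal L$ be the generator of the walk, and write $\mathcal E(f)=-\langle f,\mathcal Lf\rangle$. Sums and $\ell^q$ norms use counting measure. Define
$$\lambda(u)=\sup_{f\in\ell^2(\mathbb Z^2),\ \|f\|_2=1}\big\{u\langle h,f^2\rangle-\mathcal E(f)\big\},\qquad \psi(u)=(1+u)\log(1+u)-u,$$
and
$$\boxed{\ \gamma_*=\inf_{u>0}\frac{\psi(u)}{\lambda(u)}\ }$$

To interpret this, suppose a parked detector sees counts at rate $(1+u)b$ for a time $t$. Such a fluctuation has probability about $e^{-b\psi(u)t}$, and it multiplies the nearby posterior by about $e^{\lambda(u)t}$. Thus $\gamma_*b$ is the least cost, in log-probability, of one unit of growth in the log-posterior.

In the pointwise model, $\lambda(u)$ solves $\mu uG(\lambda)=1$, where $G$ is the lattice Green function. Therefore
$$\gamma_*=\inf_{\lambda>0}\frac1\lambda\,\psi\Big(\frac1{\mu G(\lambda)}\Big),\qquad G(\lambda)=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{(\lambda+\rho)^2-\rho^2\sin^2\theta}} .$$
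Numerically, $\gamma_*\approx1.68\,\rho/\mu^2$ when $\rho\ll\mu$.

**Lemma 2.** *Under (1), $0<\gamma_*<\infty$. Moreover, let $\varphi(w)=e^w-1-w$. For every unit vector $f\in\ell^2(\mathcal S)$ and every cell $z$,*
$$\varphi(\gamma_*y)/\gamma_*\le\mathcal E(f)+C/n,\qquad\text{where } y=\langle h(\cdot-z),f^2\rangle.\tag{2}$$

*Proof.* Since $\lambda(u)\ge\mu u-\rho$, the constant $\gamma_*$ is finite. Ladyzhenskaya's inequality on $\mathbb Z^2$ states that $\|f\|_4^4\le C\|f\|_2^2\,\mathcal E(f)$. As $h\in\ell^2$, it gives $0\le\lambda(u)\le\min(Cu^2,\mu u)$. Because $\psi(u)\ge c\min(u^2,u)$, we get $\gamma_*>0$.

On $\mathcal S$, take $O(1/L)$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$. Choose $\chi_1$ supported within distance $L/4$ of $z$, and $\chi_2$ vanishing within distance $L/8$ of $z$. Expanding edge by edge gives
$$\mathcal E(\chi_1f)+\mathcal E(\chi_2f)\le\mathcal E(f)+C/n.$$
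Also $h(\cdot-z)\le C/n$ on the support of $\chi_2$. Viewing $\chi_1f$ as a function on $\mathbb Z^2$, we obtain
$$uy-\mathcal E(f)\le\lambda(u)+C(1+u)/n.$$

Take $u=e^{\gamma_*y}-1$, which is bounded. Then $\varphi(\gamma_*y)/\gamma_*=uy-\psi(u)/\gamma_*\le uy-\lambda(u)$, and (2) follows. ∎

## 5 Theoretical Runtime Analysis

### 5.1 High background

**Theorem 3 (Sharp exponent).** *Assume (1). For every $\varepsilon>0$ there is $b_1$ such that the following holds. If $b\ge b_1$, $n\ge n_0(b,\varepsilon)$ and $\min_zb(z)=b$, then*
$$n^{(\gamma_*-\varepsilon)b}\le T_n^*\le n^{(\gamma_*+\varepsilon)b}.$$
*The lower bound holds even without a speed limit. ParkedSearch achieves the upper bound.*

For the upper bound (Appendix B), the detector waits for the fluctuation described in Sec. 4.2. The lower bound (Appendix A) must exclude policies that chase favorable noise and build on it across many time scales. We split the posterior into recent and old evidence. Recent evidence is controlled by (2), with the exact constant. Old evidence has diffused enough to be controlled by a martingale inequality.

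Heterogeneity enters in a new way. In the bounds of [1], uniform sampling pays for the hardest cell and AdaSearch pays for the average cell. For a moving source in high background, the *quietest* cell determines the leading term of the exponent.

### 5.2 Low background and the value of adaptivity

**Theorem 4 (Linear runtime).** *In the pointwise model there is $b_0=b_0(\mu,\rho,\tau_0)>0$ such that, if $\max_zb(z)\le b_0$, then $cn\le T_n^*\le Cn$ for all large $n$. NestedSearch, run with the background raised artificially to $b_0$, achieves the upper bound.*

A planar walker that has been lost can be met again with constant probability at each spatial scale. Test$(k)$ uses this to accept a true lead with probability at least $1/2$, for every $k$. Its false acceptance probability falls doubly exponentially in $k$, so false leads cost bounded time on average. Appendix C gives the proof.

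**Theorem 5 (Fixed schedules).** *In the pointwise model, for every $b>0$ there is $\varepsilon>0$ such that $\min_zb(z)\ge b$ implies $T_n^{\rm fix}\ge n^{1+\varepsilon}$ for all large $n$. This holds even without a speed limit.*

A fixed schedule receives only $O(\log t)$ source counts, on average, in the $t\le n$ time units after an encounter. Appendix D shows that these counts are too sparse to identify the source, however bright it is.

**Corollary 6 (Phase transition).** *In the pointwise model with constant background $b$, there is $b_c\in(0,\infty)$ such that $T_n^*=\Theta(n)$ for $b<b_c$, while $T_n^*/n$ is unbounded for $b>b_c$. For $0<b<b_c$, we have $T_n^{\rm fix}/T_n^*\ge n^{\Omega(1)}$.*

*Proof.* Put $b_c=\sup\{b:T_n^*=O(n)\}$, and combine monotonicity with Theorems 3–5. ∎

## 6 Generalizations and Extensions

### 6.1 Approximate localization

The lower bound of Theorem 3 does not depend on asking for the exact cell. Suppose a policy may output a set of at most $n^\alpha$ cells, with $\alpha\in[0,1)$, that must contain $X_T$ with probability at least $1-\delta$. Assume (1), and fix $0<\gamma<\gamma_*$. For large $b=\min_zb(z)$ and large $n$, Appendix A shows that
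$$\mathbb ET\ge c(b)\,n^{(1-\alpha)\gamma b}.\tag{3}$$

### 6.2 Unknown background

Our lower bounds are proved for a robot that knows $b(\cdot)$. They therefore also apply when the background must be learned, as in [1]. Our upper bounds use the known map.

## 7 Conclusion

For a random-walk source, a high background rate multiplies the logarithm of the optimal runtime, and we have identified the coefficient. With a pointwise sensor and low positive background, linear runtime survives, but only for adaptive policies.

Three questions remain open. We do not prove that $\log T_n^*/\log n$ converges at every fixed $b$. We do not prove that the runtime is polynomially superlinear immediately above $b_c$. Finally, we prove Theorems 4 and 5 only for the pointwise sensor.

# Appendix

Let $P_t=e^{t\mathcal L}$, with kernel $p_t$. We use the standard planar heat kernel estimates (see [15]), summed over periodic images:
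$$p_t(x,y)\le C\min\Big\{\frac1{1+t}+\frac1n,\ \frac1{1+|x-y|^2}\Big\},\tag{4}$$
$$p_t(x,y)\ge c_D/\ell^2\quad\text{if }\ell\ge1,\ \ \ell^2\le t\le D\ell^2,\ \ |x-y|\le D\ell.\tag{5}$$

## A Lower Bound in Theorem 3

### A.1 Analysis roadmap

By monotonicity, we may assume that the background is the constant $b$. Fix $0<\gamma<\gamma_*$ and put $p=\gamma b$.

We use small parameters $\kappa,\omega,\eta\in(0,1)$. They are chosen in that order, and then $b$ and $n$ are taken large. In this appendix, $C$ may depend on $\gamma$. It does not depend on these five quantities or on the policy.

Write $h_s=h(\cdot-Z_s)$ and $r_s=b+\langle h_s,\pi_{s-}\rangle\in[b,b+\mu]$. Then $dM_s=dY_s-r_s\,ds$ defines a martingale in the robot's filtration. By Bayes' rule, $v=n\pi$ satisfies $v_0=1$ and
$$dv_s=\mathcal Lv_s\,ds+r_s^{-1}\big(h_s-\langle h_s,\pi_{s-}\rangle\big)v_{s-}\,dM_s .$$

Let $\zeta=\inf\{t:\|\pi_t\|_\infty>\eta\}$. Let $J_s$ be the coefficient of $dM_s$ above, multiplied by $\mathbf 1\{s\le\zeta\}$. Define the recent and the old evidence by
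$$f_t=\int_0^te^{-\omega(t-s)}P_{t-s}J_s\,dM_s,\qquad g_t=\int_0^t(1-e^{-\omega(t-s)})P_{t-s}J_s\,dM_s .$$
Put $F_t=\|f_t\|_2$ and $A_t=1+\|g_t\|_\infty$. For $t\le\zeta$ we have $v_t=1+f_t+g_t$, and so $\|v_t\|_\infty\le F_t+A_t$.

Let $\mathbf F$ and $\mathbf A$ be the suprema of $(\mathbb EF_t^p)^{1/p}$ and $(\mathbb EA_t^p)^{1/p}$ over an arbitrary finite time interval. Both are finite because $J$ is bounded. We bound each in terms of the other.

Let $q=20/19$. By (1), $\|h\|_q<\infty$. Since $\pi$ is a probability vector, Hölder's inequality gives
$$\langle h_s,\pi\rangle\le C\|\pi\|_\infty^{0.95},\qquad\|\pi\|_q\le\|\pi\|_\infty^{0.05},\qquad\|\pi\|_2\le\|\pi\|_\infty^{0.5}.$$
Dropping time indices, we therefore have, before $\zeta$,
$$\|J\|_2\le\|J\|_q\le\frac{C(F+A)}b,\qquad\|\langle h_s,\pi\rangle v\|_2\le C\eta^{0.45}(F+A).\tag{6}$$

### A.2 Old evidence

**Lemma 7.** *For large $b$, $\mathbf A\le1+C\omega^{0.4}(\mathbf F+\mathbf A)$.*

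*Proof.* We first derive a Rosenthal-type inequality (compare [16]). Let $N=\int j\,dM$ with $j$ bounded and predictable. Write $\|\cdot\|$ for the $\ell^{20}$ norm, and suppose $(\mathbb E\|j_s\|^p)^{1/p}\le a_s$.

For $p\ge20$, Hölder's inequality shows that the second derivative of $\|x\|^p$ in direction $j$ is at most $p^2\|x\|^{p-2}\|j\|^2$. Since $r_s\le2b$, the drift of $\|N\|^p$ is at most $bp^2(\|N\|+\|j\|)^{p-2}\|j\|^2$. Split according to whether $\|j\|\le\|N\|/p$. Then $m(s)=\mathbb E\|N_s\|^p$ satisfies
$$m'\le ebp^2m^{1-2/p}a_s^2+b(p+1)^pa_s^p .$$
Put $m_0=b(p+1)^p\int_0^ta_s^p\,ds$. Differentiating $(m+m_0)^{2/p}$ and integrating gives
$$m(t)^{1/p}\le C\Big(bp\int_0^ta_s^2\,ds\Big)^{1/2}+Cp\Big(b\int_0^ta_s^p\,ds\Big)^{1/p}.\tag{7}$$

For $s\le n$, Young's inequality and (4) give $\|P_sJ\|_{20}\le C(1+s)^{-0.9}\|J\|_q$. This bound extends to $s>n$. Indeed, $J$ has sum zero, and by (5) the operator $P_n$ contracts such vectors by a fixed factor.

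By (6), we may thus apply (7) to $g_t$ with
$$a_s=\frac Cb(\mathbf F+\mathbf A)\,k(t-s),\qquad k(s)=\min(1,\omega s)(1+s)^{-0.9}.$$
The $L^2$ and $L^p$ norms of $k$ are both at most $C\omega^{0.4}$. The lemma follows because $p=\gamma b$, $b^{1/p}\le C$ and $\|g_t\|_\infty\le\|g_t\|_{20}$. ∎

### A.3 Recent evidence

**Lemma 8.** *There is $C_1$ such that the following holds. Let $\omega=4C_1\kappa^{10/3}$. If $\eta$ is sufficiently small and $b,n$ are sufficiently large, all in terms of $\kappa$, then $\mathbf F\le2\mathbf A/\kappa$.*

*Proof.* We have $df=(\mathcal L-\omega)f\,dt+J\,dM$. The drift of $F^p$ is therefore
$$\mathcal D=-pF^{p-2}\big(\mathcal E(f)+\omega F^2\big)+r\Big[\|f+J\|_2^p-F^p-pF^{p-2}\langle f,J\rangle\Big].$$
We claim that
$$\mathcal D\le-\tfrac12\omega pF^p+Cb(A/\kappa)^p.\tag{8}$$

This is clear after $\zeta$, where $J=0$. If $F\le A/\kappa$, then $\|J\|_2\le CA/(\kappa b)$ by (6). The bracket is then at most $C(A/\kappa)^p$, and (8) holds.

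It remains to treat times before $\zeta$ at which $A<\kappa F$. Put
$$\hat f=f/F,\qquad y=\langle h_s,\hat f^2\rangle,\qquad w=p\langle f,J\rangle/F^2 .$$
By (6), $|w|\le C$ and $\|f+J\|_2^p\le F^pe^{w+C/b}$. Hence
$$\frac{\mathcal D}{pF^p}\le-\mathcal E(\hat f)-\omega+\frac{\varphi(w)}\gamma+\frac Cb.\tag{9}$$

Now $rJ=h_sf+h_s(1+g)-\langle h_s,\pi\rangle v$. By Hölder's inequality and (1),
$$\langle h_s,|\hat f|\rangle=\sum(h_s\hat f^2)^{0.4}(\hat f^2)^{0.1}(h_s^{1.2})^{0.5}\le Cy^{0.4}.$$
Together with (6), this gives $|w|\le\gamma\bar y+C\eta^{0.45}$, where $\bar y=y+C\kappa y^{0.4}$. Since $\varphi(w)\le\varphi(|w|)$, we get $\varphi(w)\le\varphi(\gamma\bar y)+C\eta^{0.45}$.

Let $\sigma=\sqrt{\gamma_*/\gamma}>1$. There are two cases.

- Suppose $\bar y\le\sigma y$. The power series of $\varphi$ gives $\varphi(x/\sigma)\le\varphi(x)/\sigma^2$ for $x\ge0$. So by (2),
$$\varphi(\gamma\bar y)/\gamma\le\varphi(\gamma_*y)/\gamma_*\le\mathcal E(\hat f)+C/n.$$
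- Suppose $\bar y>\sigma y$. Then $y\le C\kappa^{5/3}$, so $\bar y\le C\kappa^{5/3}$ and $\varphi(\gamma\bar y)/\gamma\le C_1\kappa^{10/3}$. This defines $C_1$.

In both cases the right side of (9) is at most $-\frac34\omega+C(\eta^{0.45}+b^{-1}+n^{-1})$. This is at most $-\omega/2$ under our assumptions, which proves (8).

Take expectations in (8) and use $F_0=0$. We obtain $\mathbf F\le(C/\omega)^{1/p}\mathbf A/\kappa$, which is at most $2\mathbf A/\kappa$ for large $b$. ∎

### A.4 From moments to runtime

Lemmas 7 and 8 give $\mathbf A\le1+C\kappa^{1/3}\mathbf A$. Fix $\kappa$ so small that $\omega<1$ and this forces $\mathbf A\le2$. The time interval was arbitrary, so
$$\mathbb E\big[\|v_t\|_\infty^p;\ t<\zeta\big]\le(6/\kappa)^p\qquad\text{for all }t\ge0.\tag{10}$$
The thresholds for $b$ and $n$ do not change if $\eta$ is decreased.

Between counts, $\|\pi\|_\infty$ grows at exponential rate at most $\mu$. At a count it grows by a factor of at most $1+\mu/b$. Let $N_j$ be the number of counts in $(j,j+1]$. If $\zeta\in(j,j+1]$, then
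$$\eta n\le\|v_j\|_\infty\,e^\mu(1+\mu/b)^{N_j}.$$
Given the past, $N_j$ is dominated by a Poisson variable of mean $b+\mu$. So if $\eta n>1$, then (10) and Markov's inequality give
$$\Pr(\zeta\le t)\le C(b)\,(t+1)(\eta n)^{-p}.$$

Suppose the policy outputs at most $n^\alpha$ cells, which contain $X_T$ with probability at least $1-\delta$. Take $\eta=\eta_0n^{-\alpha}$, with a constant $\eta_0\le(1-\delta)/2$ small enough for Lemma 8. Then
$$1-\delta\le\eta_0+\Pr(\zeta\le T)\le\eta_0+\Pr(\zeta\le t)+\Pr(T>t).$$
Choose $t$ to be a small multiple of $n^{(1-\alpha)p}$. Then $\Pr(T>t)\ge(1-\delta)/4$, which proves (3).

Taking $\alpha=0$ and $\gamma>\gamma_*-\varepsilon$ gives the lower bound of Theorem 3. The speed limit was never used. ∎

## B Analyzing ParkedSearch: Upper Bound in Theorem 3

Put the origin at the parking cell, whose background is $b$. Choose $u>0$ and $0<\lambda_1<\lambda_2<\lambda(u)$ with $\psi(u)/\lambda_1<\gamma_*+\varepsilon/2$. Choose a finitely supported unit vector $\chi\ge0$ with $u\langle h,\chi^2\rangle-\mathcal E(\chi)>\lambda_2$.

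Set $t=(\log n)/\lambda_1$ and
$$V=b(1+u)\log(1+h/b)-h\ \ge\ uh-(1+u)\mu^2/(2b).$$
For large $b$, we have $\langle V,\chi^2\rangle-\mathcal E(\chi)\ge\lambda_2$.

Consider one listening period, shifted to start at time $0$, and condition on the earlier retained data. Since the preceding counts were discarded for time $n$, (5) gives $\pi_0\ge c/n$. Relative to a Poisson process of rate $b$, the counts in $[0,t]$ have likelihood
$$W=\mathbb E_{X}\exp\Big(\int_0^t\log\big(1+h(X_s)/b\big)\,dY_s-\int_0^th(X_s)\,ds\Big),$$
where $\mathbb E_X$ averages over a walk started from $\pi_0$.

Let $\mathbb Q$ be the law under which $Y$ is Poisson with rate $b(1+u)$. The function $\log W$ is convex in the measure $dY$. By Jensen's inequality and $0\le\chi\le1$,
$$\mathbb E_{\mathbb Q}\log W\ \ge\ \log\mathbb E_Xe^{\int_0^tV(X_s)ds}\ \ge\ \log\Big(\frac cn\langle\chi,e^{t(\mathcal L+V)}\chi\rangle\Big)\ \ge\ \lambda_2t-\log n-C.$$
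For large $n$ this is at least $\beta t$, where $\beta=(\lambda_2-\lambda_1)/2$.

The same likelihood can be written in terms of the posterior:
$$\log W=\int_0^t\log\big(1+\langle h,\pi_{s-}\rangle/b\big)\,dY_s-\int_0^t\langle h,\pi_s\rangle\,ds .$$
Hence $\mathbb E_{\mathbb Q}\log W\le u\int_0^t\mathbb E_{\mathbb Q}\langle h,\pi_s\rangle\,ds$. So for some $s\le t$, the event $E=\{\langle h,\pi_s\rangle\ge\beta/(2u)\}$ satisfies $\mathbb Q(E)\ge\beta/(2u\mu)$. By (1), on $E$ the posterior gives constant mass to a ball of constant radius around the robot.

The true law of the counts has density $W(1+u)^{-Y_t}e^{but}$ with respect to $\mathbb Q$, and $W\ge e^{-\mu t}$. Also $\mathbb Q\big(Y_t\le(b(1+u)+1)t\big)\to1$ as $n\to\infty$. Therefore
$$\Pr(E)\ge c\,e^{-(b\psi(u)+C)t},$$
with $C$ independent of $b$.

By Lemma 1(b), each listening period ends the search with conditional probability at least $c(b)\,n^{-(b\psi(u)+C)/\lambda_1}$. A cycle lasts $O(n)$, so
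$$\mathbb ET\le C(b)\,n^{1+(b\psi(u)+C)/\lambda_1}.$$
For large $b$ and then large $n$, this is at most $n^{(\gamma_*+\varepsilon)b}$. ∎

## C Analyzing NestedSearch: Proof of Theorem 4

We generate the counts from the background process and an independent Poisson clock of rate $\mu$. A ring of the clock is a *source count* if $X=Z$ at that moment. The *null run* of a routine is its run on background counts alone. It is independent of $X$ and of the clock.

**Lower bound.** Any policy agrees with its null run until the first source count. Since $X$ is stationary and uniform, a source count occurs by time $t$ with probability at most $\mu t/n$. The null run answers correctly with probability at most $1/n$. Thus
$$1-\delta\le\Pr(T>t)+(\mu t+1)/n,$$
which gives $\mathbb ET\ge cn$.

For the upper bound, set $b=b_0=R_0^{-9}$. Until the last paragraph of this appendix, constants depend only on $\mu,\rho,\tau_0$, and $R_0$ is chosen large in terms of them.

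### C.1 Durations and false leads

The duration of a call to Test includes any return trip. For large $R_0$, induction on $k$ gives the following deterministic bounds.

- A call to Test$(k)$ lasts at most $R_k^{0.9}$, since $C\sum_{j<k}R_j^{2.5}\le R_k^{0.9}$.
- For $\ell\ge R_k$, Sweep$(k,\ell)$ lasts at most $C\ell^2$.
- For $R\ge R_k$, Find$(k,R)$ lasts at most $R^{2.5}$ and uses radii at most $R^{1.1}$, since $m^m=R^{o(1)}$.

Let $q_k$ be the acceptance probability of the null run of Test$(k)$, and let $d_k$ be its mean duration. The null run of Find$(k,R_k)$ succeeds with probability at most $R_k^{2.5}bq_k$. Hence $bq_{k+1}\le R_k^{7.5}(bq_k)^4$. Since $bq_0=R_0^{-9}$, induction gives
$$bq_k\le R_k^{-9},\qquad bd_k\le\sum_{j<k}bq_jR_{j+1}^{0.9}\le2R_0^{-6}.\tag{11}$$

### C.2 One sweep

**Lemma 9.** *There are $c_0,\varepsilon_0>0$ such that the following holds for large $R_0$. Let $R_k\le\ell\le L/4$ and $\ell^2bq_k\le\varepsilon_0$. Suppose the source starts within distance $3\ell$ of the robot. Then, with probability at least $c_0$, Sweep$(k,\ell)$ calls Test$(k)$ at a source count.*

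*Proof.* Call the null run *complete* if none of its calls accepts and its calls last at most $\ell^2$ in total. It makes at most $Cb\ell^2$ calls on average. So it is complete with probability at least $1-C\varepsilon_0-Cbd_k$.

Along the path of the null run, let $N$ be the number of source counts during the sweep's own listening time. Let $N'$ be the number during its calls. All these times are at least $\ell^2$, so (4) gives $\mathbb EN'\le Cbd_k$.

Condition on a complete null run. By (4) and (5), $c\le\mathbb EN\le C$. Given a source count during listening, we bound the expected number of later ones using (4).

- The current row and the next contribute at most $C\sum_x(1+x^2)^{-1}\le C$.
- The row $i+1$ rows ahead, for $i\ge1$, is reached at least $i\ell\tau_0$ later. It contributes at most $C\sum_x\min\{(i\ell)^{-1},(1+x^2)^{-1}\}\le C(i\ell)^{-1/2}$.

The sum over $i\le2\ell$ is bounded, regardless of the interruptions. Hence $\mathbb EN^2\le C$, and so $\Pr(N\ge1)\ge c$.

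Take $\varepsilon_0$ small and use (11). With probability at least some $c_0>0$, the null run is complete, $N\ge1$ and $N'=0$. On this event, the true run follows the null run until a source count triggers a call. ∎

### C.3 Finding the source again

**Lemma 10.** *There is $C_2$ such that the following holds for large $R_0$. Let $R_k\le R\le R_{k+1}$ and $R^{1.1}\le L/4$. Suppose the source starts within distance $R$ of the robot. Then, with probability at least $1-\eta_k$, Find$(k,R)$ succeeds and ends within distance $R_k$ of the source. Here $\eta_k=C_2/\sqrt{\log R_k}$.*

*Proof.* Take $R_0$ large enough that $4\sum_k\eta_k\le1/2$, and induct on $k$. By the cases $j<k$, a call to Test$(k)$ made at a source count accepts with probability at least $1/2$.

Write $\ell_i=Rm^i$. By (11), $\ell_i^2bq_k\le R_k^{-1.5}\le\varepsilon_0$. By Lemma 9 and the strong Markov property, the $i$-th sweep succeeds with conditional probability at least $c_0/2$, provided it starts within distance $3\ell_i$ of the source.

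The $i$-th sweep starts by time $C\ell_{i-1}^2$. By Doob's inequality, the proviso fails with probability at most $C/m^2$. So Find fails with probability at most $C/m+(1-c_0/2)^m$.

We exclude two further events. Both concern the at most $R_k^{7.5}$ time units for which Find runs.

- Some call to Test$(k)$ accepts with no source count at its trigger or during the call. This has probability at most $R_k^{7.5}bq_k\le R_k^{-1.5}$.
- The source makes more than $R_k/2$ jumps in some interval of length $R_k^{0.9}$. By a Poisson tail bound and a union bound, this has probability at most $1/R_k$.

Outside these events, the robot and the source shared a cell during the last $R_k^{0.9}$ time units before acceptance. Each has moved at most $R_k/2$ since then. The total failure probability is at most $C_2/\sqrt{\log R_k}$, with $C_2$ independent of $R_0$. ∎

### C.4 Completing the proof

Let $\ell=\lfloor L/4\rfloor$ be large. Every cell is within distance $3\ell$ of the robot. Since $R_K>\ell^{0.3}$, (11) gives $\ell^2bq_K\le\ell^{-0.7}$. By Lemma 9, an attempt calls Test$(K)$ at a source count with probability at least $c_0$, wherever the source starts.

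Given this, apply Lemma 10 to each subsequent Find. With probability at least $1-4\sum_k\eta_k\ge1/2$, the call accepts within distance $R_{K-1}$ of the source, and the descent ends within distance $R_0$ of it.

So with probability at least $c_0/4$, the robot starts hovering with posterior mass at least $c_0/4$ within distance $R_0$. By Lemma 1(b), each attempt ends the search with conditional probability bounded below. An attempt lasts $O(n)$, so $\mathbb ET=O(n)$. ∎

## D Analysis of Fixed Schedules: Proof of Theorem 5

By monotonicity, take the background to be the constant $b$. Condition on the schedule $(z_t)$. Constants may now depend on $b$, but not on the schedule.

### D.1 Chains of source counts

Start the source at any cell, and keep only the source counts in a time interval $[0,t]$ with $t\le2n$. A *chain* of length $k$ is a subsequence $s_1<\dots<s_k$ of their times. Its *gaps* are $\Delta_i=s_i-s_{i-1}$, where $s_0=0$.

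**Lemma 11.** *For $B\ge1$, let $E_k$ be the event that some chain of length $k$ has $\sum_i\log(1+\Delta_i)\le Bk$. Then $\Pr(E_k)\le C_Be^{-c_Bk}$.*

*Proof.* Start at time $0$ or at a source count, and condition on the past. Let $D(m)$ be the time needed to collect $m$ more source counts, with $D(m)=\infty$ if there are too few.

By (4), the next $D$ time units contain at most $C(1+\log(1+D))$ source counts on average. Iterating Markov's inequality with the strong Markov property gives
$$\Pr\big(\log(1+D(m))\le y\big)\le2e^{-cm/(1+y)}.\tag{12}$$
For integers $g,j\ge1$, take $y=g\sqrt j$. Then
$$\mathbb E(1+D(jg))^{-1/g}\le e^{-\sqrt j}+2e^{-c\sqrt j/2}.$$
Let $C_3$ be one plus the sum of these bounds over $j\ge1$. It does not depend on $g$.

*Tight groups.* For integers $G$ and $r$, split the source counts into consecutive groups of size $g=Gr$. Call a group *tight* if each of the $g$ waiting times preceding its counts satisfies $\log(1+\cdot)\le r$.

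If $r\ge\log g$, then (12) shows that a group is tight with conditional probability at most $q=2e^{-cG/3}$. Choose $G$ so that $e^{2B}C_3q\le e^{-1}$. Then choose a set $\mathcal R$ of $\lceil16BG\rceil$ powers of two, each satisfying $r\ge\log(Gr)$. It suffices to treat $k\ge4G\max\mathcal R$.

*Choosing a scale.* Take a chain witnessing $E_k$. Let $N_r$ be the number of its gaps with $\log(1+\Delta_i)>r$, and call these gaps *long*. Since $\sum_{r\in\mathcal R}rN_r\le2Bk$, some $r\in\mathcal R$ has $N_r\le k/(8g)$.

At least $k/g$ groups contain a point of the chain. Consider such a group that is neither tight nor the last of them. One of its waiting times lies inside a long gap, so the group contains an endpoint of that gap. Hence at most $2N_r+1$ of these groups are not tight, and at least $M=\lceil k/(2g)\rceil$ are tight.

Let $i_1<\dots<i_M$ index such tight groups, and put $i_0=0$. Let $D_l$ be the total waiting time of the groups strictly between $i_{l-1}$ and $i_l$. Each chosen group contains a point of the chain, and $\log(1+\cdot)$ is subadditive. Therefore
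$$\sum_l\log(1+D_l)\le Bk\le2BgM.$$

*Union bound.* For fixed $r$, the probability that such groups exist is at most
$$e^{2BM}\sum_{i_1<\dots<i_M}\mathbb E\prod_{l=1}^M(1+D_l)^{-1/g}\,\mathbf 1\{\text{group }i_l\text{ is tight}\}\le(e^{2B}C_3q)^M\le e^{-M}.$$
Summing over $r\in\mathcal R$ finishes the proof. ∎

**Lemma 12.** *For $a\ge1$, let $W=\sum_{k\ge0}a^kW_k$, where $W_k$ is the sum of $\prod_i(1+\Delta_i)^{-1}$ over all chains of length $k$. There is $\theta=\theta(a)\in(0,1)$ such that $\mathbb EW^\theta\le C(a)$.*

*Proof.* By (4), the $k$-point intensity of the source counts is at most $\prod_iC/(1+\Delta_i)$. Since $(1+\Delta)^{-3/2}$ is integrable,
$$\mathbb E\sum_{\text{chains of length }k}\ \prod_i(1+\Delta_i)^{-1/2}\le C_4^k .$$

Choose $B\ge1$ with $aC_4e^{-B/2}\le1/2$. The chains with $\sum_i\log(1+\Delta_i)>Bk$ then contribute at most $\sum_k2^{-k}$ to $\mathbb EW$.

Other chains of length $k$ exist only on $E_k$. By Hölder's inequality,
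$$\mathbb E\big[(a^kW_k)^\theta;E_k\big]\le(aC_4)^{k\theta}\Pr(E_k)^{1-\theta}.$$
By Lemma 11, this is summable in $k$ when $\theta$ is small. Subadditivity of $x\mapsto x^\theta$ completes the proof. ∎

### D.2 A moment bound for the likelihood

Let $\mathbb E^\circ$ denote expectation when the counts are Poisson with rate $b$. For given counts, define
$$u_t^x(y)=\mathbb E'_x\Big[e^{-\mu\int_0^t\mathbf 1\{X'_s=z_s\}ds}\prod_{\text{counts }s\le t}\Big(1+\frac\mu b\mathbf 1\{X'_s=z_s\}\Big);\ X'_t=y\Big],$$
where $X'$ is an independent walk started at $x$. This is the joint density of the counts and the event $\{X_t=y\}$, given $X_0=x$.

We claim that for some $\nu\in(0,1)$, all $t\in[n,2n]$ and all $y$,
$$\frac1n\sum_x\mathbb E^\circ u_t^x(y)^{1+\nu}=\frac1n\,\mathbb E\big[u_t^{X_0}(y)^\nu\mid X_t=y\big]\le Cn^{-1-\nu}.\tag{13}$$

The equality is a change of measure. For the inequality, condition on $X$ and on the set $\Sigma$ of source counts in $[0,t]$. Averaging over the background counts cancels the exponential factor in $u_t$. Expanding the remaining product and using (4),
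$$\mathbb E\big[u_t^{X_0}(y)\mid X,\Sigma\big]\le\sum_{S\subseteq\Sigma}\Big(\frac\mu b\Big)^{|S|}\prod_{\Delta}\frac C{1+\Delta}.$$
Here $\Delta$ runs over the lengths of the $|S|+1$ intervals into which $S$ cuts $[0,t]$.

Among the intervals that meet $[0,t/2]$, one has length at least $n/(2|S|+2)$. Its factor is at most $C2^{|S|}/n$. Cutting $S$ at that interval bounds the sum by $(C/n)W_\rightarrow W_\leftarrow$. Both factors are sums as in Lemma 12, for a constant $a$. The first runs forward over $[0,t/2]$, and the second runs backward from time $t$.

Given $X_t=y$, the reversed source is a walk started at $y$. The path on $[0,t/2]$ has density $np_{t/2}(X_{t/2},y)\le C$ relative to its unconditioned law. So Lemma 12 applies to both factors. Jensen's inequality and the Cauchy–Schwarz inequality now give (13), with $\nu=\theta/2$.

### D.3 Completing the proof

The sum $\sum_yu_t^x(y)^{1+\nu}$ is nonincreasing between counts. At a count it increases by at most $Cu_{t-}^x(z_t)^{1+\nu}$. By (13),
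$$\frac1n\sum_x\mathbb E^\circ\sup_{n\le t\le2n}\|u_t^x\|_\infty^{1+\nu}\le Cn^{-\nu}+Cb\int_n^{2n}n^{-1-\nu}\,dt\le Cn^{-\nu}.\tag{14}$$

Extend the schedule and the stationary source to the interval $[-n,0]$. The policy ignores the extra counts. Fix an integer $j\ge0$. Condition on the data before time $(j-1)n$ and on $X_{(j-1)n}=x$, and shift time by $(j-1)n$.

The conditional probability of stopping correctly in the original interval $[jn,(j+1)n]$ is then
$$\mathbb E^\circ\big[u_T^x(\hat X);\ T\in[n,2n]\big]\le\mathbb E^\circ\sup_{n\le t\le2n}\|u_t^x\|_\infty .$$
Since $x$ is uniform, (14) and Jensen's inequality bound the unconditional probability by $Cn^{-\nu/(1+\nu)}$. This bound is uniform in the schedule, so it also holds for randomized schedules.

Thus, for every integer $m\ge1$,
$$1-\delta\le\Pr(T>mn)+Cm\,n^{-\nu/(1+\nu)}.$$
Taking $m$ to be a small multiple of $n^{\nu/(1+\nu)}$ gives $\mathbb ET\ge cn^{1+\nu/(1+\nu)}$. Any $\varepsilon<\nu/(1+\nu)$ proves the theorem. ∎
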